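\documentclass[10pt,a4paper,fleqn]{article}

\usepackage{mathptmx}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\usepackage{titlesec}
\titleformat*{\section}{\large\bfseries}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cond}[theorem]{Condition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\bip}{bip}

\begin{document}

\title{Compact Linearization of Binary Quadratic Problems with an Optimal Number of Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We strengthen Mallach's consistency theorem for the compact linearization of binary quadratic problems. If there are $|K|$ assignment constraints, then $2|K|+1$ explicit linear combinations of the linearization equations already force every product variable in $[0,1]$ to its correct value. This number depends neither on the number of variables nor on the number of products, and we show that it is best possible. The result extends to linear equations with positive coefficients. For the quadratic assignment problem of order $\nu$, it gives $2\nu+1$ equations in place of $\nu^3-\nu^2$. If the product variables of that problem are only required to be nonnegative, the minimum number of constraints is exactly $\binom{\nu}{2}+1$ for $\nu\ge5$. Finally, for disjoint assignment constraints, we characterize the equation systems that imply the standard linearization at fractional points.
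\end{abstract}

\section{Introduction}

We study binary quadratic programs in variables $x_i$, $i\in N=\{1,\dots,n\}$, that contain a family of linear equations indexed by a set $K$. Equation $k$ has a support $A_k\subseteq N$, coefficients $\alpha^k_i>0$ and a right hand side $\beta^k>0$, and the supports cover $N$. The main case is that of \emph{assignment constraints}, where all $\alpha_i^k$ and $\beta^k$ equal one. With $E$ denoting the set of pairs $(i,j)$, $i\le j$, whose products are needed, the program reads
\begin{align}
\min\; & c^Tx+w^Ty \nonumber\\
\text{s.t.}\; & \textstyle\sum_{i\in A_k}\alpha^k_i x_i=\beta^k && \text{for all } k\in K \label{eq:orig}\\
& Cx+Dy\ge b \nonumber\\
& y_{ij}=x_ix_j && \text{for all } (i,j)\in E \label{eq:prod}\\
& x_i\in\{0,1\} && \text{for all } i\in N. \nonumber
\end{align}
Let $X$ be the set of binary solutions of \eqref{eq:orig}, which we assume to be nonempty. Our question is how many linear constraints are needed to enforce \eqref{eq:prod} on $X$ when the variables $y_{ij}$ are continuous. As usual, bounds on single variables are not counted.

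\emph{Related Work.}
The standard linearization of Glover and Woolsey~\cite{GW} takes $y_{ij}\in[0,1]$ and spends three inequalities on each product:
\begin{align}
y_{ij}\le x_i,\qquad y_{ij}\le x_j,\qquad y_{ij}\ge x_i+x_j-1. \label{eq:std}
\end{align}
Liberti~\cite{Liberti} proposed to multiply assignment constraints by selected variables instead. His \emph{compact linearization} generalizes a model of Frieze and Yadegar~\cite{FY} for the quadratic assignment problem (QAP). Mallach~\cite{M16} corrected the rule for selecting the multipliers. His main theorem, which is our starting point, says that two covering conditions guarantee \eqref{eq:std} for all $x\in X$. He later extended it to equations and inequalities with positive coefficients and, for assignment constraints, to fractional $x$~\cite{M17,M18}. The method is now called inductive linearization~\cite{M21}. Its most compact model of the QAP of order $\nu$ has $\nu^3-\nu^2$ linearization equations~\cite[Sect.~6.1]{M18}.

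Smaller systems can be obtained by aggregation. Adding up all constraints that belong to one binary variable is an old device, see~\cite{GW,FY}. Punnen and Kaur~\cite{PK} study it systematically and obtain models with $y\in[0,1]^E$ and $2n$ constraints. The formulations of Li, Huang and Fang~\cite{LHF} for polynomial discrete programs also have a number of constraints that is linear in the number of binary variables, as does Glover's method~\cite{Glover75}, which has no individual product variables. For the QAP, these counts are of order $\nu^2$. Adams and Henry~\cite{AH} use base-2 encodings to model products of functions of discrete variables, with a logarithmic dependence on the domain sizes. In all these models, the number of constraints grows with the sets $A_k$.

Our tools come from discrete geometry. The upper bounds use the squared polynomials that prove the neighborliness of cyclic polytopes~\cite{Gale}, a property that Donoho and Tanner~\cite{DT} applied to the recovery of sparse nonnegative vectors. Letting all classes of variables share one equation parallels a construction of Minkowski sums by Fukuda and Weibel~\cite{FW}. The main lower bound adapts the Borsuk--Ulam proof of the van Kampen--Flores theorem~\cite{Matousek}. Sanyal~\cite{Sanyal} used related obstructions for Minkowski sums.

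\emph{Contribution.}
We show that, under Mallach's conditions and with the product variables in $[0,1]$, the conclusion of his theorem follows from only $2r+1$ linear combinations of his equations (Theorem~\ref{thm:main}). Here $r$ is a bound on the number of ones in a vector of $X$. For assignment constraints, overlapping or not, at most $2|K|+1$ equations result, and the weights are integers of size at most $\max_k|A_k|^2$.

The bound $2|K|+1$ is attained for every $|K|$, even if arbitrary inequalities and auxiliary variables are admitted (Theorem~\ref{thm:lower}). Without the upper bounds on the product variables, we determine the minimum number of constraints up to an additive $2|K|$ for all assignment constraints, and exactly for a large class of instances (Theorem~\ref{thm:nonneg}). For the QAP, the minimum is $\Theta(\nu)$ with the upper bounds and $\binom{\nu}{2}+1$ without them (Corollary~\ref{cor:qap}).

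The small systems need not imply \eqref{eq:std} at fractional points. We prove that this is unavoidable for systems of equations (Theorem~\ref{thm:frac}), although one more equation restores the linear programming bound for a given objective.

\emph{Outline.}
Section~\ref{s:review} recalls the compact linearization and shows that it contains redundant equations. Section~\ref{s:agg} presents the aggregated system and proves its correctness. Section~\ref{s:min} contains the lower bounds and the exact minima. Section~\ref{s:concl} lists what remains open.

\section{Compact Linearization and its Redundancy}\label{s:review}

A compact linearization is specified by a set $B_k\subseteq N$ of multipliers for each $k\in K$. Let $F$ consist of the pairs $(i,j)$, $i\le j$, such that for some $k$ one index lies in $A_k$ and the other in $B_k$. The sets are chosen so that $E\subseteq F$. There is one variable for each pair in $F$, and we write both $y_{ij}$ and $y_{ji}$ for it. Multiplying equation $k$ by $x_j$ gives
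\begin{align}
g_{kj}:=\sum_{i\in A_k}\alpha_i^k y_{ij}-\beta^k x_j=0 \qquad \text{for all } k\in K,\ j\in B_k. \label{eq:cmp}
\end{align}
For $x\in X$, the vector $\hat y(x)=(x_ix_j)_{(i,j)\in F}$ satisfies \eqref{eq:cmp}. Mallach~\cite{M16,M17} showed that it is the only solution in $[0,1]^F$ under the next two conditions.

\begin{cond}\label{c1}
Every $(i,j)\in F$ satisfies $i\in A_k$ and $j\in B_k$ for some $k\in K$.
\end{cond}
\begin{cond}\label{c2}
Every $(i,j)\in F$ satisfies $j\in A_l$ and $i\in B_l$ for some $l\in K$.
\end{cond}

We speak of the \emph{disjoint case} if \eqref{eq:orig} consists of assignment constraints with pairwise disjoint supports of size at least two, and both conditions hold. Suppose in this case that $y_{ij}$ exists for some $i\in A_k$ and $j\in A_l$. Then $j\in B_k$, so $y_{uj}$ exists for all $u\in A_k$. This gives $A_k\subseteq B_l$, and symmetrically $A_l\subseteq B_k$. Thus $F$ contains either all products between $A_k$ and $A_l$ or none. The \emph{interaction graph} $G=(K,L)$ joins distinct $k$ and $l$ if it contains all of them. We call the instance \emph{square-free} if $F$ has no pair within a single $A_k$.

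Conditions~\ref{c1} and~\ref{c2} are also stated to be necessary in~\cite{M16} and in~\cite[Theorems~4 and~5]{M18}. This is not so once the original equations are taken into account. In the disjoint case, every edge $\{k,l\}$ of $G$ yields the identity
\begin{align}
\sum_{j\in A_k}g_{lj}-\sum_{i\in A_l}g_{ki}=\sum_{i\in A_l}x_i-\sum_{j\in A_k}x_j, \label{eq:dep}
\end{align}
whose right hand side vanishes by \eqref{eq:orig}. Hence one equation per edge can be dropped. For example, take $A_1=B_2=\{1,2\}$ and $A_2=B_1=\{3,4\}$. Removing $2$ from $B_2$ changes neither $F$ nor the feasible set, but violates Condition~\ref{c2} for the pair $(2,3)$.

Linear dependence saves only a few equations. Much larger savings come from the nonnegativity of $y$ and the sparsity of $x$, as we show next.

\section{Aggregated Compact Linearization}\label{s:agg}

We describe the sparsity of $x$ as follows.

\begin{cond}\label{c3}
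The set $N$ is partitioned into classes $N_1,\dots,N_q$, and $r_1,\dots,r_q$ are positive integers such that every $x\in X$ has at most $r_h$ ones in $N_h$.
\end{cond}

Put $r=r_1+\dots+r_q$. The condition is no restriction, since one may take a single class and any bound $r$ on the number of ones. For assignment constraints, one may also allot each index to one set $A_k$ containing it. All $r_h$ can then be taken to be one, and $r\le|K|$.

Number the elements of each class by $1,\dots,|N_h|$, and let $t_j$ be the number given to $j$. Define
\[
d_j:=\sum_{k:\,j\in B_k} g_{kj}\qquad\text{for all } j\in N,
\]
where an empty sum is zero. The \emph{aggregated linearization} consists of the $2r+1$ equations
\begin{align}
&\sum_{j\in N_h}t_j^{\,s}\,d_j=0 && \text{for all } 1\le h\le q,\ 0\le s\le 2r_h-1, \label{eq:low}\\
&\sum_{h=1}^q\sum_{j\in N_h}t_j^{\,2r_h}\,d_j=0. \label{eq:top}
\end{align}
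They are linear combinations of \eqref{eq:cmp}, so they hold at $(x,\hat y(x))$ for every $x\in X$.

\begin{theorem}\label{thm:main}
Assume Conditions~\ref{c1}, \ref{c2} and~\ref{c3}. Let $x\in X$ and $y\ge0$ satisfy \eqref{eq:low} and \eqref{eq:top}.
\begin{itemize}
\item[(a)] For every $(i,j)\in F$ with $x_ix_j=0$, we have $y_{ij}=0$.
\item[(b)] If $y\in[0,1]^F$, then $y=\hat y(x)$. In particular, \eqref{eq:std} holds for all $(i,j)\in F$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $S=\{j\in N\mid x_j=1\}$ and $S_h=S\cap N_h$. For $j\notin S$, we have
\begin{align}
d_j=\sum_{k:\,j\in B_k}\ \sum_{i\in A_k}\alpha_i^ky_{ij}\ \ge\ 0. \label{eq:dpos}
\end{align}
By Conditions~\ref{c1} and~\ref{c2}, every product variable that has $j$ as one of its indices occurs in this sum.

Since $|S_h|\le r_h$, we can form the polynomial
\[
P_h(t)=t^{\,2(r_h-|S_h|)}\prod_{j\in S_h}(t-t_j)^2 .
\]
It is monic of degree $2r_h$. It vanishes at $t_j$ for $j\in S_h$ and is positive at $t_j$ for $j\in N_h\setminus S_h$. Multiply the equation \eqref{eq:low} for $h$ and $s$ by the coefficient of $t^s$ in $P_h$, and add all these equations to \eqref{eq:top}. The result is
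\begin{align}
\sum_{h=1}^q\ \sum_{j\in N_h\setminus S_h}P_h(t_j)\,d_j=0. \label{eq:cert}
\end{align}
All terms are nonnegative, so $d_j=0$ for every $j\notin S$. Now \eqref{eq:dpos} gives (a).

For $j\in S\cap B_k$, part (a) and the equality $\beta^k=\sum_{i\in A_k\cap S}\alpha^k_i$ show that $g_{kj}=\sum_{i\in A_k\cap S}\alpha_i^k(y_{ij}-1)$. Adding the equations \eqref{eq:low} with $s=0$, we therefore obtain
\[
0=\sum_{j\in S}d_j=\sum_{j\in S}\ \sum_{k:\,j\in B_k}\ \sum_{i\in A_k\cap S}\alpha_i^k\,(y_{ij}-1).
\]
If $y\le1$, no term on the right is positive, so all of them vanish. Every $(i,j)\in F$ with $i,j\in S$ occurs there by Condition~\ref{c1}. This proves (b).
\end{proof}

A class $N_h=\{j,j'\}$ with $r_h=1$ allows a further saving: its two equations \eqref{eq:low} can be replaced by the single equation $d_j=d_{j'}$. Indeed, one of $j,j'$ lies outside $S$, so the contribution $d_j+4d_{j'}=5d_j$ of this class to \eqref{eq:top} is nonnegative. Keep these contributions unchanged when forming \eqref{eq:cert}. All terms are still nonnegative, whence $d_j=d_{j'}=0$, and the replaced equations follow.

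The theorem clearly remains true if one substitutes $x_j$ for $y_{jj}$, or zero for a product that vanishes on $X$. The weights in \eqref{eq:low} and \eqref{eq:top} are at most $\max_h|N_h|^{2r_h}$. So they have polynomial encoding length for $r\le n$, and they are at most $\max_k|A_k|^2$ for the above partition of assignment constraints.

As an example, consider the QAP of order $\nu$, where $X$ is the set of permutation matrices $(x_{iu})$. Multiply each row constraint by all variables outside that row. This gives $\nu^3-\nu^2$ equations \eqref{eq:cmp}, and $F$ consists of all products from different rows. With the rows as classes, we have $d_{iu}=\sum_{j\ne i}\sum_v y_{iu,jv}-(\nu-1)x_{iu}$, and the whole linearization becomes
\[
\sum_{u=1}^\nu d_{iu}=0,\quad \sum_{u=1}^\nu u\,d_{iu}=0\quad(1\le i\le\nu),\qquad\qquad \sum_{i=1}^\nu\sum_{u=1}^\nu u^2d_{iu}=0 .
\]
Similarly, the degree equations of the symmetric quadratic traveling salesman problem on $\nu$ cities admit $r=\nu$. The $\nu(\nu-1)$ equations in~\cite[Sect.~6.2]{M18} can thus be replaced by $2\nu+1$.

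\section{Linearizations of Minimum Size}\label{s:min}

For the lower bounds, we admit much more general formulations. Let $Y$ be either $[0,1]^F$ or $\mathbb R_{\ge0}^F$. A \emph{linearization over $Y$} is a system of linear equations and inequalities in $x$, $y$ and possibly further continuous or integer variables. We require that, for every $x\in X$, the vectors $y\in Y$ that extend to a solution form exactly the set $\{\hat y(x)\}$. The \emph{size} of the system is the number of its constraints that involve $y$. Let $\mu_1$ be the minimum size over $[0,1]^F$, and $\mu_\infty$ the minimum size over $\mathbb R^F_{\ge0}$. Theorem~\ref{thm:main} gives $\mu_1\le2r+1$.

Let $M\in\mathbb R^{m\times F}$ be the matrix of the coefficients of $y$ in a linearization of size $m$. Call $z\in\mathbb R^F$ \emph{admissible} at $x\in X$ if $z_e\ge0$ whenever $\hat y_e(x)=0$ and, in the case $Y=[0,1]^F$, also $z_e\le0$ whenever $\hat y_e(x)=1$. Then
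\begin{align}
Mz=0 \text{ and $z$ admissible at some } x\in X\quad\Longrightarrow\quad z=0. \tag{$*$}\label{eq:star}
\end{align}
Indeed, for small $\varepsilon>0$, the vector $\hat y(x)+\varepsilon z$ lies in $Y$ and satisfies the system with the same values of all other variables.

We combine this observation with the Borsuk--Ulam theorem: every continuous odd map from the unit sphere of a space of dimension at least $\ell+1$ to $\mathbb R^\ell$ has a zero~\cite{Matousek}.

\begin{lemma}\label{lem:bu}
Let $T_1,\dots,T_\ell,\{e_0\}$ be disjoint subsets of $F$ with union $T$, where each $T_h$ has two or three elements. Suppose that for all $e_1\in T_1,\dots,e_\ell\in T_\ell$ there is an $x\in X$ with $\{e\in T\mid\hat y_e(x)=1\}=\{e_1,\dots,e_\ell\}$. Then $\mu_1\ge1+\sum_h(|T_h|-1)$.
\end{lemma}

\begin{proof}
Suppose that $m\le\sum_h(|T_h|-1)$. The vectors $z$ supported on $T$ with $Mz=0$ form a space $V$ of dimension at least $|T|-m\ge\ell+1$. Let $f_h(z)$ be the median of the entries of $z$ on $T_h$, where the median of two numbers is their mean. The map $(f_1,\dots,f_\ell)$ is continuous and odd, so it vanishes at some nonzero $z\in V$. Replacing $z$ by $-z$ if necessary, we may assume $z_{e_0}\ge0$.

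Let $e_h$ be the position of a smallest entry of $z$ on $T_h$. As the median is zero, we have $z_{e_h}\le0$, and the other entries on $T_h$ are nonnegative. Hence $z$ is admissible at the vector $x$ that belongs to $e_1,\dots,e_\ell$. This contradicts \eqref{eq:star}.
\end{proof}

Recall that the domination number $\gamma(G)$ is the least size of a vertex set $K_0$ such that every other vertex has a neighbor in $K_0$.

\begin{theorem}\label{thm:lower}
Consider the disjoint case.
\begin{itemize}
\item[(a)] If $A_k\subseteq B_k$ for all $k\in K$, then $\mu_1=1+\sum_{k\in K}\min\{|A_k|-1,2\}$. In particular, $\mu_1=2|K|+1$ if moreover all $|A_k|\ge3$.
\item[(b)] If all $|A_k|\ge3$ and $G$ has an edge, then $2(|K|-\gamma(G))+1\le\mu_1\le2|K|+1$.
\end{itemize}
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:main} with the classes $A_k$, together with the saving for classes of size two.

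In (a), the set $F$ contains all pairs within each $A_k$. Let $T_k$ consist of $\min\{|A_k|,3\}$ pairs $(j,j)$ with $j\in A_k$. Let $e_0$ be a pair of distinct elements of one $A_k$, whose product is zero on $X$. The choices in different sets $A_k$ are independent, so Lemma~\ref{lem:bu} applies.

In (b), take a minimum dominating set $K_0$. It is a proper subset of $K$ because $G$ has an edge. Fix $i_k\in A_k$ for each $k\in K_0$, and consider only those $x\in X$ with $x_{i_k}=1$ for all $k\in K_0$. For $l\notin K_0$, choose a neighbor $k\in K_0$, and let $T_l$ consist of the pairs of $i_k$ with three elements of $A_l$. For one such $k$ and $l$, let $e_0$ pair an element of $A_k\setminus\{i_k\}$ with an element of $A_l$. Lemma~\ref{lem:bu} applies with $\ell=|K|-\gamma(G)$.
\end{proof}

The hypothesis of (a) is Liberti's original covering condition~\cite{Liberti}. It holds, for instance, if $E$ contains all pairs $i\le j$. Part (b) does not rely on squares, and it gives $\mu_1\ge2|K|-1$ as soon as one constraint interacts with all others. If $G$ merely has no isolated vertex, then both color classes of a spanning forest without isolated vertices are dominating, so $\gamma(G)\le|K|/2$. On every such instance with all $|A_k|\ge3$, Theorem~\ref{thm:main} is thus optimal within a factor of two.

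The bound $2r+1$ is also attained beyond assignment constraints. Take the single equation $\sum_{i\in N}x_i=r$ with $n\ge3r+1$, and multiply it by all variables. If $m\le2r$, some nonzero $z$ with $Mz=0$ is supported on the pairs $(j,j)$, $j\le2r+1$. Up to sign, it has at most $r$ negative entries. Place ones of $x$ at these indices and the remaining ones at indices above $2r+1$. Then $z$ is admissible at $x$, contradicting \eqref{eq:star}.

\medskip
For assignment constraints, the full system \eqref{eq:cmp} implies the bounds $y\le1$, whereas Theorem~\ref{thm:main}(b) uses them. We now determine the cost of omitting them. Let $p$ be the maximum number of ones in $\hat y(x)$ over $x\in X$. For the exact result we need a lemma on graphs. Its proof uses Rado's theorem~\cite{Rado}: finitely many subsets of a matroid have distinct representatives forming an independent set if and only if, for every $s$, the union of any $s$ of them has rank at least $s$.

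\begin{lemma}\label{lem:graph}
Let $G=(K,L)$ be a bridgeless graph of minimum degree at least four, and let $I$ be its $\{0,1\}$ vertex-edge incidence matrix. There are distinct edges $e_k\ni k$, $k\in K$, and a set $R\subseteq L$ containing none of them, such that the columns indexed by $R$ form a basis of the real column space of $I$.
\end{lemma}

\begin{proof}
The edge sets that avoid some column basis are the independent sets of the dual of the column matroid of $I$. In this dual, $J\subseteq L$ has rank $|J|-\rank I+\rank I_{L\setminus J}$. Let $U\subseteq K$, and let $J$ be the set of edges meeting $U$. By Rado's theorem, it suffices to show that $J$ has dual rank at least $|U|$.

The rank of the incidence matrix of a graph is its number of vertices minus its number $\bip(\cdot)$ of bipartite components, isolated vertices included. So the dual rank of $J$ is
\[
|J|-|U|-\bigl(\bip(G-U)-\bip(G)\bigr).
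\]
Let $a$ be the number of edges between $U$ and $K\setminus U$. Counting degrees in $U$ gives $2|J|-a\ge4|U|$. Since $G$ has no bridge, a component of $G-U$ that is not a component of $G$ is joined to $U$ by at least two edges. Hence $\bip(G-U)-\bip(G)\le a/2$, and the dual rank is at least $|U|$.
\end{proof}

\begin{theorem}\label{thm:nonneg}
Let \eqref{eq:orig} consist of assignment constraints. Assume Conditions~\ref{c1}, \ref{c2} and~\ref{c3}, and let $p<|F|$.
\begin{itemize}
\item[(a)] We have $p+1\le\mu_\infty\le p+2r+1$.
\item[(b)] In the square-free disjoint case, if $G$ is bridgeless and has minimum degree at least four, then $\mu_\infty=p+1=|L|+1$.
\end{itemize}
Both upper bounds are achieved by equations without auxiliary variables.
\end{theorem}

\begin{proof}
(a) Choose $x\in X$ such that $\hat y(x)$ has $p$ ones, and a pair $e_0$ with $\hat y_{e_0}(x)=0$. If $m\le p$, there is a nonzero $z$ with $Mz=0$ supported on these $p+1$ positions. We may assume $z_{e_0}\ge0$, which contradicts \eqref{eq:star}.

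For the upper bound, let $H$ be the matrix of the coefficients of $y$ in \eqref{eq:cmp}. For $x\in X$, let $H_x$ consist of the at most $p$ columns $e$ with $\hat y_e(x)=1$. No column of $H_x$ is zero. Each row has at most one nonzero entry, because $x$ has only one nonzero entry in each $A_k$. Thus $H_x$ has full column rank. Consequently, for a matrix $\Lambda$ of indeterminates with $p$ rows, some maximal minor of $\Lambda H_x$ is a nonzero polynomial. As $X$ is finite, there is an integer matrix $\Lambda$ for which all $\Lambda H_x$ have full column rank.

Add the $p$ equations $\Lambda g=0$ to \eqref{eq:low} and \eqref{eq:top}, where $g=(g_{kj})$. Let $x\in X$ and $y\ge0$ satisfy this system. By Theorem~\ref{thm:main}(a), the vector $y-\hat y(x)$ is supported on the columns of $H_x$. It also satisfies $\Lambda H(y-\hat y(x))=0$, so it is zero.

(b) Every $\hat y(x)$ has exactly one nonzero entry per edge of $G$, so $p=|L|$. It remains to construct $|L|+1$ suitable equations. Take $R$ and $e_k=\{k,\pi(k)\}$ from Lemma~\ref{lem:graph}, and let the $t_j$ number the elements of each $A_k$. For an edge $e=\{k,l\}$, put $\rho_e=\sum_{j\in A_k}\sum_{i\in A_l}y_{ij}-1$. For $x\in X$, we have $\rho_e=\sum_{j\in A_k}g_{lj}$, and therefore $\sum_{e\ni k}\rho_e=\sum_{j\in A_k}d_j$. Impose
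\begin{align}
&\textstyle\sum_{e\ni k}\rho_e=0 && \text{for all } k\in K, \label{eq:n1}\\
&\rho_e=0 && \text{for all } e\in L\setminus(R\cup\{e_k\mid k\in K\}), \label{eq:n2}\\
&\textstyle\sum_{j\in A_k}\bigl(4t_jd_j+g_{\pi(k)j}\bigr)=0 && \text{for all } k\in K, \label{eq:n3}\\
&\textstyle\sum_{k\in K}\sum_{j\in A_k}\bigl(2t_j^2d_j+t_j\,g_{\pi(k)j}\bigr)=0. \label{eq:n4}
\end{align}
The system \eqref{eq:n1} is $I\rho=0$, so we need to keep only $\rank I=|R|$ of its equations. The total is then $|R|+(|L|-|R|-|K|)+|K|+1=|L|+1$. All equations hold at $(x,\hat y(x))$.

Conversely, let $x\in X$ and $y\ge0$ satisfy them. Let $j_k$ be the element of $A_k$ with $x_{j_k}=1$, and put $\sigma_k=t_{j_k}$. To \eqref{eq:n4} add, for every $k$, the equation \eqref{eq:n3} times $-\sigma_k$ and the equation \eqref{eq:n1} times $2\sigma_k^2$. This yields
\[
\sum_{k\in K}\ \sum_{j\in A_k\setminus\{j_k\}}\Bigl(2(t_j-\sigma_k)^2d_j+(t_j-\sigma_k)\,g_{\pi(k)j}\Bigr)=0 .
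\]
Here $d_j$ is the sum of the $g_{lj}$ over the neighbors $l$ of $k$, and each of these is nonnegative because $x_j=0$. The coefficient of $g_{lj}$ is $2\delta^2$ or $2\delta^2+\delta$, where $\delta=t_j-\sigma_k$ is a nonzero integer, so it is positive. Hence all these $g_{lj}$ vanish, and $y_{ij}=0$ whenever $x_ix_j=0$.

It follows that $\rho_e=g_{lj_k}=y_{j_kj_l}-1$ for each edge $e=\{k,l\}$. By \eqref{eq:n1}, we get $d_{j_k}=0$, so \eqref{eq:n3} reduces to $\rho_{e_k}=0$. Together with \eqref{eq:n2}, this shows that $\rho$ is supported on $R$. Since $I\rho=0$ and the columns in $R$ are independent, $\rho=0$. Thus $y=\hat y(x)$.
\end{proof}

\begin{corollary}\label{cor:qap}
For the QAP of order $\nu\ge5$, with $F$ as in Section~\ref{s:agg},
\[
\nu-3\le\mu_1\le2\nu+1\qquad\text{and}\qquad\mu_\infty=\binom\nu2+1 .
\]
\end{corollary}

\begin{proof}
The row constraints alone form a square-free disjoint instance whose interaction graph is complete on $\nu$ vertices. Any linearization of it remains one when $X$ is restricted to permutation matrices. So Theorems~\ref{thm:main} and~\ref{thm:nonneg}(b) give the upper bounds. Theorem~\ref{thm:nonneg}(a) with $p=\binom\nu2$ gives the lower bound on $\mu_\infty$.

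For each $U\subseteq\{1,\dots,\nu-3\}$, there is a permutation whose set of fixed points is $U\cup\{\nu\}$. Hence the products $x_{ii}x_{\nu\nu}$, $i\le\nu-3$, take all binary patterns on $X$. Every vector supported on these positions is therefore admissible at some $x$. By \eqref{eq:star}, the corresponding $\nu-3$ columns of $M$ are independent.
\end{proof}

We turn to fractional points. For assignment constraints, the full system \eqref{eq:cmp} implies \eqref{eq:std} there as well~\cite[Theorem~5]{M18}. The next theorem shows that this stronger property allows no saving beyond \eqref{eq:dep}.

\begin{theorem}\label{thm:frac}
In the square-free disjoint case, consider a system of linear equations in $(x,y)$ that holds at $(x,\hat y(x))$ for all $x\in X$. Let $Q$ be the set of points of $[0,1]^N\times[0,1]^F$ that satisfy this system and \eqref{eq:orig}. Then \eqref{eq:std} holds on $Q$ for all $(i,j)\in F$ if and only if every equation \eqref{eq:cmp} is a linear combination of the system and \eqref{eq:orig}. The least number of equations in such a system is $\sum_{\{k,l\}\in L}(|A_k|+|A_l|-1)$.
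\end{theorem}

\begin{proof}
Let $\{k,l\}\in L$, $i\in A_k$ and $j\in A_l$. Sufficiency is Mallach's argument: \eqref{eq:cmp} and $y\ge0$ give the first two inequalities in \eqref{eq:std} for all pairs, and then $y_{ij}=x_j-\sum_{u\in A_k\setminus\{i\}}y_{uj}\ge x_j-(1-x_i)$.

For necessity, suppose that $x_i-y_{ij}\ge0$ on $Q$. By Farkas' lemma, $x_i-y_{ij}=\varphi+\psi$ as affine functions. Here $\varphi=0$ is a linear combination of the equations defining $Q$, and $\psi$ is a nonnegative combination of the functions $1$, $x_u$, $1-x_u$, $y_{uv}$ and $1-y_{uv}$. Let $Z=\{x\in X\mid x_i=0\text{ or }x_j=1\}$. A function with positive weight in $\psi$ must vanish at $(x,\hat y(x))$ for all $x\in Z$.

Every $x_u$ takes both values on $Z$: fix $x_j=1$ if $u\in A_k$, and $x_i=0$ otherwise. This leaves only the functions $y_{uv}$, where $u$ and $v$ lie in different supports. If $i\notin\{u,v\}$, some $x\in Z$ has $x_u=x_v=1$ and $x_i=0$. If $u=i$ and $v\notin A_l\setminus\{j\}$, some $x\in Z$ has $x_i=x_v=x_j=1$. Therefore
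\[
\varphi=x_i-y_{ij}-\sum_{v\in A_l\setminus\{j\}}\lambda_v\,y_{iv}
\]
for certain numbers $\lambda_v$. The function $\varphi$ vanishes at $(x,\hat y(x))$ for all $x\in X$. Choosing $x_i=x_v=1$ gives $\lambda_v=1$, so $\varphi=-g_{li}$, as required.

The coefficients of $y$ in the equations \eqref{eq:cmp} of one edge $\{k,l\}$ form the incidence matrix of a complete bipartite graph, which has rank $|A_k|+|A_l|-1$. Different edges involve different product variables, and \eqref{eq:orig} involves none. This gives the lower bound on the number of equations, and \eqref{eq:dep} shows that it is attained.
\end{proof}

For one given objective, however, the linear programming bound can be kept at the cost of a single equation. This is the surrogate constraint argument~\cite{Glover68}, used in a similar way in~\cite{PK}. Let $Q_0$ be the polytope defined by \eqref{eq:orig}, $Cx+Dy\ge b$ and $0\le x,y\le1$. Suppose that the relaxation given by $Q_0$ and \eqref{eq:cmp} is feasible, with optimal value $\omega$. By duality, there is a vector $\lambda$ with $c^Tx+w^Ty+\lambda^Tg\ge\omega$ on $Q_0$. Add the equation $\lambda^Tg=0$ to \eqref{eq:low} and \eqref{eq:top}. The objective is at least $\omega$ on the resulting relaxation, and this relaxation contains the original one. So these $2r+2$ equations form a linearization with the same bound $\omega$.

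\section{Conclusion and Final Remarks}\label{s:concl}

The number of equations needed in a compact linearization is governed by the number of ones in a feasible solution. With product variables in $[0,1]$, at most $2r+1$ equations suffice, hence at most $2|K|+1$ for assignment constraints, and neither bound can be lowered in general. With merely nonnegative product variables, assignment constraints require $p+1$ constraints up to an additive $2|K|$, and exactly $p+1$ for the QAP of order at least five.

Some gaps remain. For square-free disjoint instances with a complete interaction graph and all $|A_k|\ge3$, we have only located $\mu_1$ between $2|K|-1$ and $2|K|+1$. For the QAP, we have determined its order but not its leading constant. The lower bounds concern formulations that keep a continuous variable for every product in $F$, and we have not treated the knapsack inequalities of~\cite{M18}. Finally, the surrogate equation preserves the bound of the initial relaxation but need not do so after branching, and we make no claim about running times in a solver.

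\end{document}
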